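# Global branches of delay-induced breathers and rotating sloshers in locally inhibitory neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Amari neural field on $\mathbb R^d$ with Heaviside firing rate, difference-of-Gaussians connectivity, Gaussian stimulus, and both constant and propagation delays. Faye and Touboul showed by linear analysis that delays can destabilize a stimulus-locked pulse. We prove that the nonlinear equation has localized periodic solutions far beyond this instability. We assume a radial pulse with one transversal threshold crossing, and excitation too weak to carry activity out of some ball.

For an inverse Mexican hat whose total inhibition is at least its total excitation, we obtain two results. If $d\ge2$ and no eigenvalue is purely imaginary, every unstable non-radial mode yields a rigidly rotating slosher. In any dimension, if the radial mode has gain above one, the number of breathers tends to infinity with the constant delay. Under an explicit negative feedback condition instead, and without propagation delay, a slowly oscillating breather exists for every delay above the first radial Hopf value. With propagation delays, solutions are understood in the sense of Filippov.

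**Key words.** Neural fields, delays, global Hopf bifurcation, breathers, rotating waves.

**AMS subject classifications.** 92C20, 35R09, 34K13, 34K18.

## 1. Introduction

Cortical tissue can answer a steady local stimulus with a patch of elevated activity. Neural field equations [2, 20] describe such a patch as a stationary pulse. Slow negative feedback can make the pulse oscillate, either by expanding and contracting (a *breather*) or by moving asymmetrically (a *slosher*). For feedback due to adaptation, this was analyzed in [7, 8].

Faye and Touboul [5] showed that transmission delays have the same effect. They linearized about a pulse in arbitrary dimension, computed the delays at which eigenvalues cross the imaginary axis, and observed breathers and sloshers in simulations. Their analysis does not establish the existence of a periodic solution.

For smooth firing rates on bounded domains, center manifold theory gives small oscillations near such a crossing [9, 17, 18]. It does not cover the Heaviside rate or delays far from the critical one. More recent work derives delayed interface equations and explicit traveling bumps on a ring [15, 16], and follows breathing bumps numerically in next-generation fields [14]. We know of no existence theorem for the oscillations predicted in [5].

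Here we first show that nondegenerate crossings do produce periodic solutions (Theorem 3.2). We then leave the neighborhood of the crossing, assuming that activity stays trapped in a ball.

- For inhibition-dominated inverse Mexican hats, each mode with gain above one gives periodic solutions for all large delays, in unbounded number. Without propagation delay the range is explicit (Theorem 3.3).
- For the same kernels and $d\ge2$, linear instability of a non-radial mode implies the existence of a rotating slosher, at any propagation speed and any non-critical delay (Theorem 3.4).
- Without propagation delay and under a negative feedback condition, breathers exist for every delay above the first radial Hopf value (Theorem 3.5).

The method is global Hopf bifurcation [1, 3, 13], through the circle-equivariant degree [4, 11] and its use with symmetries [6, 21]. Bounding a branch by excluding particular periods is an idea from [3, 21]. Continuation of slow oscillations comes from scalar delay equations [12], and the reappearance of an orbit at larger delays is studied in [22]. Our contribution is to make these tools work for the discontinuous nonlocal equation, and to prove the a priori bounds that decide where the branches go.

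Section 2 describes the model. Section 3 treats linear stability and states the results. Section 4 develops the continuation argument, and Section 5 proves the theorems.

## 2. The Neural Field Model with Delays

We consider, for $x\in\mathbb R^d$,
$$\partial_tu(x,t)=-u(x,t)+\int_{\mathbb R^d}J(x-y)\,f\big(u(y,t-\tau-\kappa|x-y|)\big)\,dy+I(x).\tag{2.1}$$
Here $\tau\ge0$ is the constant delay, $\kappa=1/c\ge0$ is the inverse propagation speed, and $f(u)=\mathbf 1_{u>\theta}$ with $\theta>0$. As in [5],
$$J(x)=w_e\frac{e^{-|x|^2/\sigma_e^2}}{(\sigma_e\sqrt\pi)^d}-w_i\frac{e^{-|x|^2/\sigma_i^2}}{(\sigma_i\sqrt\pi)^d},\qquad I(x)=I_0e^{-|x|^2/\sigma^2},$$
with $w_e\ge0$ and $w_i,I_0>0$. We write $B_r$ for the centered ball of radius $r$, $\mathbf e$ for a unit vector, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Radial functions are also written as functions of $|x|$.

Let $F(u)$ be the set of measurable $g$ with $\mathbf 1_{u>\theta}\le g\le\mathbf 1_{u\ge\theta}$. A *solution*, in the sense of Filippov, is a bounded Lipschitz function $u$ that satisfies (2.1) almost everywhere with some $g\in F(u)$ in place of $f(u)$. It is *regular* if $\{u=\theta\}$ has measure zero, so that $g=f(u)$ almost everywhere. All solutions constructed below decay as $|x|\to\infty$, uniformly in time. When $\kappa=0$ they are all regular.

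## 3. Pulses: Linear Stability and Nonlinear Oscillations

### 3.1. Pulses in general dimensions

Throughout, we fix a pulse of radius $a>0$:
$$U=I+J*\mathbf 1_{B_a},\qquad U>\theta\text{ for }|x|<a,\qquad U<\theta\text{ for }|x|>a,\qquad U'(a)<0.$$
Each theorem specifies which of the following hypotheses it needs. We write $J_+=\max(J,0)$.

**(H1) Trapping.** There is $R>a$ such that $I(x)+\int_{B_R}J_+(x-y)\,dy<\theta$ for $|x|\ge R$. This holds, for instance, if $\int J_+<\theta$.

**(H2) Dominant inhibition.** $w_e\le w_i$ and $\sigma_i<\sigma_e$.

**(H3) Negative feedback.** (H1) holds with an $R$ such that $J<0$ on $B_{2R}$ and $|B_R|\,\|\partial_1^2J\|_\infty<2I(R)/\sigma^2$.

### 3.2. Linear stability

A perturbation $e^{zt}p(x)$ of the pulse formally satisfies
$$(1+z)p(x)=\frac1{|U'(a)|}\int_{|y|=a}J(x-y)e^{-z(\tau+\kappa|x-y|)}p(y)\,dS(y).$$
In general dimension, [5] uses restrictions of plane waves as non-radial modes. These are not eigenfunctions in general, so we use spherical harmonics.

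By the Funk–Hecke formula, a kernel $K(\psi\cdot\psi')$ on $\mathbb S^{d-1}$ multiplies harmonics of degree $n$ by $\int K(\mathbf e\cdot\psi)P_n(\mathbf e\cdot\psi)\,d\psi$. Here $P_n$ is the Gegenbauer polynomial with $P_n(1)=1$. For $d=1$ we have $n\in\{0,1\}$ and $P_n(t)=t^n$. The eigenvalues of mode $n$ are therefore the zeros of
$$\Delta_n(z)=1-\frac{e^{-z\tau}M_n(z)}{1+z},$$
where
$$M_n(z)=\frac{a^{d-1}}{|U'(a)|}\int_{\mathbb S^{d-1}}J(a\mathbf e-a\psi)\,e^{-z\kappa a|\mathbf e-\psi|}P_n(\mathbf e\cdot\psi)\,d\psi .$$
Set $\mu_n=M_n(0)$, and define the *gain* $\gamma_n(\nu)=M_n(i\nu)/(1+i\nu)$. In terms of the modified Bessel function $\mathsf I$,
$$\mu_n=\frac{w_eK_n(\sigma_e)-w_iK_n(\sigma_i)}{|U'(a)|},\qquad K_n(\varsigma)=\frac{2a}{\varsigma^2}e^{-2a^2/\varsigma^2}\,\mathsf I_{n+d/2-1}\!\Big(\frac{2a^2}{\varsigma^2}\Big).\tag{3.1}$$

The $M_n$ are uniformly bounded on $\operatorname{Re}z\ge0$. Approximating the kernel by polynomials in $\mathbf e\cdot\psi$ then gives $\sup_\nu|\gamma_n(\nu)|\to0$ as $n\to\infty$, uniformly for bounded $\kappa$. Each $|\gamma_n|^2$ is real analytic and vanishes at infinity, so $|\gamma_n(\nu)|=1$ has finitely many solutions $(n,\nu)$.

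We call $\tau$ *critical* if some $\Delta_n$ has a zero $i\nu\neq0$. The critical delays form a locally finite set.

When $\kappa=0$ and $\mu_n<-1$, put
$$\omega_n=\sqrt{\mu_n^2-1},\qquad \phi_n=\pi-\arctan\omega_n,\qquad\tau_n=\phi_n/\omega_n .$$
These are Hopf values of the form found in [5]. By the classical analysis of $1+z=\mu_ne^{-z\tau}$, mode $n$ is unstable exactly when $\tau>\tau_n$.

**Lemma 3.1.** *Assume (H2). Then $\mu_n\le0$ for all $n$. Moreover, if $R>a$ and $u=I+J*(g\mathbf 1_{B_R})$ with $g\in F(u)$ on $B_R$, then $u=U$.*

*Proof.* The Fourier transform $\hat J(\xi)=w_ee^{-\sigma_e^2|\xi|^2/4}-w_ie^{-\sigma_i^2|\xi|^2/4}$ is negative for $\xi\ne0$. Evaluating the quadratic form of $J$ on a harmonic times surface measure on $|x|=a$ gives $\mu_n\le0$.

Let $h=g\mathbf 1_{B_R}-\mathbf 1_{B_a}$. Monotonicity of $F$ gives $0\le\int h\,(u-U)=\int h\,(J*h)$. Hence $h=0$. ∎

### 3.3. Breathers and sloshers of the nonlinear equation

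A *symmetry class* is a closed subgroup $H\subset O(d)$ together with a continuous homomorphism $\chi:H\to\mathbb T$. A solution of period $2\pi/\omega$, not necessarily minimal, belongs to the class if, in the variable $s=\omega t$,
$$u(Qx,s)=u(x,s+\chi(Q))\qquad(Q\in H).\tag{3.2}$$
Let $d_{n,k}$ be the dimension of the space of complex harmonics $Y$ of degree $n$ with $Y(Q\psi)=e^{ik\chi(Q)}Y(\psi)$ for all $Q\in H$. Three classes are of main interest.

- **Radial class.** Here $H=O(d)$ and $\chi=0$, and only $n=0$ occurs. Its non-stationary solutions are the *breathers*.
- **Reflection class.** Here $u(-x,s)=u(x,s+\pi)$, and $d_{n,1}>0$ for odd $n$.
- **Rotating class of order $n\ge1$**, for $d\ge2$. Here $H$ consists of the rotations $\mathcal R_\alpha$ of the first two coordinates, and $\chi(\mathcal R_\alpha)=n\alpha$. We have $d_{n,1}>0$, and $d_{m,k}=0$ for $m<|k|n$.

A non-stationary solution in the rotating class has the form $u(x,t)=V(\mathcal R_{\omega t/n}x)$, where $V$ is invariant under $\mathcal R_{2\pi/n}$ and is not radial. We call it a *rotating slosher of order $n$*.

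A class is *nondegenerate* if $\mu_m\neq1$ whenever $d_{m,0}>0$. Under (H2), every class is nondegenerate.

**Theorem 3.2 (onset).** *Take a nondegenerate class with $d_{n,1}>0$. Suppose that $\Delta_n(i\omega)=0$ for some $\omega>0$ when $\tau=\tau_*>0$. If $\kappa>0$, suppose also that $|\gamma_n|-1$ changes sign at $\omega$, and that $\Delta_m(ik\omega)\ne0$ for all $(m,k)\neq(n,1)$ with $k\ge1$ and $d_{m,k}>0$.*

*Then $U$ is a uniform limit of regular non-stationary periodic solutions of the class, whose periods and delays tend to $2\pi/\omega$ and $\tau_*$.*

**Theorem 3.3 (large delays).** *Assume (H1) and (H2), and fix $\kappa\ge0$. Take a class and a mode $n$ with $d_{n,1}>0$ and $\sup_\nu|\gamma_n(\nu)|>1$.*

*(i) The number of non-stationary periodic solutions of the class, counted up to time translation, tends to infinity as $\tau\to\infty$.*

*(ii) Let $\kappa=0$, so that $\mu_n<-1$. For each integer $\ell\ge1$ and each non-critical $\tau>\tau_n+2\pi\ell/\omega_n$, there is such a solution with a period in $\big(\tau/(\ell+\frac12),\,\tau/\ell\big)$.*

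In particular, under (H1) and (H2) with $\kappa=0$ and $\mu_0<-1$, breathers exist for all but finitely many $\tau>\tau_0+2\pi/\omega_0$. The next two results reach down to the linear threshold.

**Theorem 3.4 (rotating sloshers).** *Assume (H1), (H2) and $d\ge2$. Let $\kappa\ge0$ and let $\tau\ge0$ be non-critical. If $n\ge1$ and $\Delta_n$ has a zero with positive real part, then (2.1) has a rotating slosher of order $n$.*

*In particular, if $\kappa=0$ and $\mu_n<-1$, one exists for every non-critical $\tau>\tau_n$.*

**Theorem 3.5 (slow breathers).** *Assume (H3), $\kappa=0$ and $\mu_0<-1$. For every $\tau>\tau_0$ there is a breather whose active set $\{u(\cdot,t)>\theta\}$ is a possibly empty ball $B_{b(t)}$. The radius $b(t)$ equals $a$ exactly twice per minimal period, and consecutive such times are more than $\tau$ apart.*

### 3.4. Examples

Model II of [5] has $d=1$, $w_e=1$, $w_i=1.5$, $\sigma_e=1.5$, $\sigma_i=1$ and $\theta=0.2$. It satisfies (H2). It also satisfies (H1) for every input, because $\int J_+\approx0.123$.

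**Arbitrarily many modes can have $\mu_n<-1$ under (H1) and (H2).** Fix $J$ satisfying (H2), and let $J_1$ be the one-dimensional kernel with the same parameters. Since $\hat J_1\le0$, we have $|J_1|\le j_0:=-J_1(0)$. For large $a$, choose $\sigma=a$, $I(a)=\frac34aj_0$ and $\theta=U(a)$.

Seen from a boundary point, $B_a$ tends to a half-space as $a\to\infty$. Hence
$$U'(a+\xi)\to-\tfrac32j_0-J_1(\xi)\le-\tfrac12j_0$$
locally uniformly in $\xi$. Since $I$ is decreasing and $|U-I|\le\|J\|_{L^1}$, $U$ is a pulse for large $a$. Also $\theta\to\infty$, which gives (H1). By (3.1), $\mu_n\to-2$ for each fixed $n$.

**Hypothesis (H3) holds if $J(0)<0$ and $I_0$ is slightly above $\theta$.** Choose $R$ with $I(R)=2\theta-I_0$, so that $R\to0$ as $I_0\downarrow\theta$. The integral in (H1) then vanishes on a fixed neighborhood of the origin and is $O(R^d)$ elsewhere, and all the required inequalities follow. The intermediate value theorem gives $a\in(0,R)$ with $U(a)=\theta$, and estimate (5.1) below shows that $U$ is a pulse. Moreover,
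$$\mu_0\sim|\mathbb S^{d-1}|\,\sigma^2J(0)\,a^{d-2}/(2\theta).$$
This tends to $-\infty$ for $d=1$, and to $-20/3$ and $-7$ in the two planar examples of [5]. So Theorem 3.5 covers all four oscillating pulse models of [5] when $I_0$ is slightly above $\theta$.

**Theorem 3.5 has examples in every dimension.** Fix $I_0>\theta$ and $R$ with $I(R)<\theta$, and take $J=-we^{-|x|^2/\sigma_i^2}$. Then (H3) holds for large $\sigma_i$. In the limit $\sigma_i\to\infty$,
$$I(a)-w|B_a|=\theta,\qquad\mu_0=-\frac{d\sigma^2}{2a^2}\Big(1-\frac\theta{I(a)}\Big),$$
and $\mu_0<-1$ when $w$ is large.

## 4. Global Branches of Periodic Solutions

### 4.1. The periodic problem

Fix a nondegenerate class and a radius $R>a$, taken from (H1) or (H3) when these are assumed. Let $X$ be the space of functions in $C(\overline B_R\times\mathbb T)$ satisfying (3.2), with the supremum norm. The group $\mathbb T$ acts on $X$ by shifts in $s$, and its fixed points are the stationary functions. The parameter $\kappa$ always stays bounded.

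For $\lambda=(\omega,\phi,\kappa)$ with $\omega\ge0$ and $\phi\in\mathbb T$, set
$$E_\omega g(y,s)=\int_0^\infty e^{-r}g(y,s-\omega r)\,dr,$$
$$L_\lambda g(x,s)=\int_{B_R}J(x-y)\,E_\omega g(y,s-\phi-\omega\kappa|x-y|)\,dy.$$
We study the problem
$$u=I+L_\lambda g,\qquad u\in X,\quad g\in F(u).\tag{4.1}$$
With $v=u-U$, it reads $v=L_\lambda(g-\mathbf 1_{B_a})$.

Let $\delta_a$ be surface measure on $|y|=a$, and put $A_\lambda v=L_\lambda(v\delta_a)/|U'(a)|$. This depends only on the trace of $v$ on the sphere. On traces of degree $n$ and Fourier mode $e^{iks}$, it acts by the factor $\gamma_n(k\omega)e^{-ik\phi}$. We call $\lambda$ a *Hopf point* if this factor equals $1$ for some $(n,k)$ with $k\ge1$ and $d_{n,k}>0$.

**Lemma 4.1.**

*(i) Let $|h|\le1$, with $h(y,s)=0$ for $y$ outside a set $S\subset B_R$. Then $L_\lambda h$ and its Lipschitz constant in $x$ are bounded by $C|S|$. Its Lipschitz constant in $s$ is at most $C|S|/\omega$. If $L_\lambda h$ belongs to a rotating class, this last constant is at most $C|S|$, also for $\omega=0$.*

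*(ii) If $h_j\to h$ weakly as measures and $\lambda_j\to\lambda$, then $L_{\lambda_j}h_j\to L_\lambda h$ as distributions.*

*(iii) Let $0<\varepsilon_j=\|v_j\|\to0$, $g_j\in F(U+v_j)$ and $h_j=g_j-\mathbf 1_{B_a}$. Then $h_j$ is supported in the shell $\big||y|-a\big|\le C\varepsilon_j$. If $v_j/\varepsilon_j\to v$ in $X$, then $h_j/\varepsilon_j\to v\delta_a/|U'(a)|$ weakly as measures.*

*Proof.* (i) The function $\rho=E_\omega h$ satisfies $|\rho|\le1$ and $\omega\partial_s\rho=h-\rho$. This gives the first three bounds, with constant $(\|\nabla J\|_\infty+2\kappa\|J\|_\infty)|S|$ in $x$. In a rotating class, a shift in $s$ is a rotation in $x$.

(ii) The adjoint of $L_\lambda$ sends a continuous function $\zeta$ to
$$\int_{B_R}\int_0^\infty e^{-r}J(x-y)\,\zeta(x,s+\phi+\omega r+\omega\kappa|x-y|)\,dr\,dx.$$
This is continuous in $(y,s,\lambda)$.

(iii) The support property follows from the definition of the pulse. Uniformly on the shell,
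$$(U+v_j)(r\psi,s)-\theta=U'(a)(r-a)+\varepsilon_jv(a\psi,s)+o(\varepsilon_j).$$
So along each ray, $h_j$ is the signed indicator of the interval from $a$ to $a+\varepsilon_jv(a\psi,s)/|U'(a)|$, except on a set of length $o(\varepsilon_j)$. Integrate against a continuous test function. ∎

Call a compact set of parameters *admissible* if $\omega>0$ on it, or if the class is rotating. Over such a set, Lemma 4.1 and the Arzelà–Ascoli theorem have two consequences.

- **Compactness.** The solutions of (4.1) form a compact set. Indeed, if $u_j\to u$ uniformly, every weak-$*$ limit of functions $g_j\in F(u_j)$ lies in $F(u)$.
- **Rescaling.** If solutions $u_j\ne U$ tend to $U$ and $\lambda_j\to\lambda$, a subsequence of $v_j/\|v_j\|$ converges to a nonzero fixed point of $A_\lambda$. By nondegeneracy, this fixed point is not stationary and $\lambda$ is a Hopf point.

For $\omega>0$, formula (4.1) extends $u$ to all $x\in\mathbb R^d$, and the extension decays at infinity. It is below $\theta$ for $|x|\ge R$ if (H1) holds or if $\|v\|$ is small. In either case, $u(x,\omega t)$ solves (2.1) for every $\tau\ge0$ with
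$$\omega\tau\equiv\phi\pmod{2\pi}.\tag{4.2}$$
If $\kappa=0$, each $u(\cdot,s)$ is real analytic and decays, so the solution is regular. If $\|v\|$ is small, then $v$ has a small Lipschitz constant in $x$. Thus $u$ decreases strictly along rays in the shell, and the solution is again regular.

### 4.2. Restrictions on the period

We say that **(U)** holds if $U$ is the only stationary solution of (4.1) in $X$. Averaging $g$ over $s$ and applying Lemma 3.1 shows that (H2) implies (U).

**Lemma 4.2.** *Under (U), there is $T_0>0$ such that no solution $u\ne U$ of (4.1) with $\omega>0$ has, in the variable $t=s/\omega$, a period less than $T_0$.*

*Proof.* Suppose that $u_j\neq U$ are solutions with periods $T_j\to0$. Let bars denote averages in $s$, and let $h_j=g_j-\mathbf 1_{B_a}$ vanish for $y\notin S_j$. Then, using Lemma 4.1(i),
$$\bar v_j=J*\bar h_j,\qquad\|v_j-\bar v_j\|\le C|S_j|T_j.$$
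First take $S_j=B_R$. A subsequence of $u_j$ converges to a stationary solution, which must be $U$.

We may now take for $S_j$ the shell of Lemma 4.1(iii). A subsequence of $v_j/\|v_j\|$ then converges to a stationary $v\neq0$ with $v=J*(v\delta_a)/|U'(a)|$. This contradicts nondegeneracy. ∎

The next lemma adapts Hopfield's energy argument [10].

**Lemma 4.3.** *If $\kappa=0$, $\omega>0$ and $\phi\in\{0,\pi\}$, every solution of (4.1) is stationary.*

*Proof.* Let $\rho=E_\omega g$, so that $u(x,s)=I(x)+(J*\rho)(x,s-\phi)$. The operator $\rho\mapsto(J*\rho)(\cdot,\cdot-\phi)$ commutes with $\partial_s$. It is self-adjoint on $L^2(B_R\times\mathbb T)$, because $2\phi\equiv0$. Therefore
$$0=\omega\iint(u-\theta)\,\partial_s\rho=\iint(u-\theta)(g-\rho).$$
The last integrand is nonnegative, since $0\le\rho\le1$. As $u\ne\theta$ almost everywhere, we get $g=\rho$, and so $\partial_s\rho=0$. ∎

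### 4.3. A sum rule for Hopf points

We need the rational-valued form of the equivariant degree of [4], and include a short construction.

Let $V=V_0\oplus\mathbb C^p$ be a finite-dimensional space with an invariant norm. Here $\mathbb T$ acts trivially on $V_0$ and with weights $k_1,\dots,k_p\ge1$ on $\mathbb C^p$. Let $V_k$ be the subspace of weight $k$, let $\Lambda$ be an oriented surface, and let $O\subset V\times\Lambda$ be open and invariant. Call a continuous equivariant map $G:O\to V\times\mathbb R$, or a homotopy of such maps, *allowed* if its zero set is compact and contains no point with $v\in V_0$.

**Lemma 4.4.** *Allowed maps have a rational degree. It vanishes if there are no zeros, is additive over disjoint invariant open sets covering the zeros, and is invariant under allowed homotopies.*

*Let $D$ be a closed disc, and let $T_\lambda$, $\lambda\in D$, be a continuous family of equivariant linear maps, invertible on $\partial D$. Suppose that $T^0=T_\lambda|_{V_0}$ is constant and invertible. Then the degree of $(T_\lambda v,\|v\|-\varepsilon)$ on $V\times\operatorname{int}D$ is*
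$$\pm\operatorname{sign}\det T^0\,\sum_{k\ge1}\frac{w_k}k,\qquad w_k=\operatorname{wind}_{\partial D}\det{}_{\mathbb C}(T_\lambda|_{V_k}),$$
*where the first sign depends only on the orientation convention.*

*Proof.* Substitute $v=(v_0,\xi_1^{k_1},\dots,\xi_p^{k_p})$, with $\mathbb T$ acting on $\xi$ with weight one. This substitution is proper and equivariant, and the action is free where $\xi\ne0$. Thus $G$ defines a section with compact zero set of an oriented vector bundle over the quotient manifold. The quotient is oriented, and both its dimension and the rank of the bundle equal $\dim V+1$.

Define the degree as the intersection number of this section with the zero section, divided by $k_1\cdots k_p$. The three properties are those of intersection numbers.

Loops in a complex general linear group are classified by the winding number of the determinant. Identify $D$ with the unit disc. We may then deform $T_\lambda|_{V_k}$ to $\operatorname{diag}(\delta_k(\lambda),1,\dots,1)$, where $\delta_k$ has winding number $w_k$ and is a power of $\lambda-\lambda_k$ or of its conjugate. Choose the interior points $\lambda_k$ distinct.

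If $w_k\neq0$, there is one orbit of zeros over $\lambda_k$. On it only one coordinate $\xi_j$, with $k_j=k$, is nonzero. On the slice $\xi_j>0$, the local degree is $\pm\operatorname{sign}\det T^0\cdot w_k\prod_{i\ne j}k_i$. The sign does not depend on $j$, because permuting complex coordinates preserves orientation. Sum over $k$ and divide by $k_1\cdots k_p$. ∎

For a disc $D$ of parameters with no Hopf point on its boundary, define
$$W(D)=\sum_{k\ge1}\sum_n\frac{d_{n,k}}k\operatorname{wind}_{\partial D}\big(1-\gamma_n(k\omega)e^{-ik\phi}\big).$$

**Proposition 4.5.** *Let $\Lambda$ be a compact rectangle or cylinder, mapped continuously to an admissible set of parameters. Let $O\subset X\times\operatorname{int}\Lambda$ be a bounded, open, invariant set of pairs $(v,\lambda)$. Let $D_i\subset\Lambda$ be finitely many disjoint closed discs with no Hopf point on their boundaries. Assume:*

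*(a) no solution with $v\ne0$ lies on $\partial O$, and no stationary solution with $v\ne0$ lies in $\overline O$;*

*(b) each Hopf point $\lambda$ with $(0,\lambda)\in\overline O$ is interior to some $D_i$;*

*(c) for some $\varepsilon_0>0$, all the sets $\{\|v\|<\varepsilon_0\}\times\operatorname{int}D_i$ lie in $O$.*

*Then $\sum_iW(D_i)=0$.*

*Proof.* **Step 1: a finite-rank model.** By admissibility, there is $N$ such that $|\gamma_n(k\omega)|<1$ on $\Lambda$ whenever $d_{n,k}>0$ and $\max(n,|k|)>N$. In particular, the sum defining $W$ is finite.

Let $v_{n,k}$ be the component of degree $n$ and Fourier mode $k$ of the trace of $v$, extended to $B_R$ as a harmonic polynomial in $x$. Put
$$A^N_\lambda v=\sum_{n,|k|\le N}\gamma_n(k\omega)e^{-ik\phi}\,v_{n,k}.$$
For $\vartheta\in[0,1]$, the operator $(1-\vartheta)A_\lambda+\vartheta A^N_\lambda$ depends only on the trace. It multiplies each trace component either by the same factor as $A_\lambda$, or by a factor of modulus less than one. So it has a nonzero fixed point only at Hopf points, and never a nonzero stationary one.

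**Step 2: sets without solutions.** Consider
$$v=(1-\vartheta)L_\lambda(g-\mathbf 1_{B_a})+\vartheta A^N_\lambda v,\qquad g\in F(U+v).\tag{4.3}$$
For small $\varepsilon<\varepsilon_0$, this has no solution in the following closed sets:

1. $\vartheta=0$, $\|v\|\ge\varepsilon$, $(v,\lambda)\in\overline O$, and either $(v,\lambda)\in\partial O$ or $v$ is stationary.
2. $\vartheta=0$, $\|v\|=\varepsilon$, $(v,\lambda)\in\overline O$, and $\lambda\notin\bigcup_i\operatorname{int}D_i$.
3. $\vartheta\in[0,1]$, $\|v\|=\varepsilon$, $\lambda\in D_i$, and either $\lambda\in\partial D_i$ or $v$ is stationary.

The first is excluded by (a). For the other two, suppose there are solutions along a sequence $\varepsilon\to0$. Rescaling by Lemma 4.1 gives a nonzero fixed point of $(1-\vartheta)A_\lambda+\vartheta A^N_\lambda$, which contradicts Step 1 and the assumptions on the discs.

**Step 3: approximation.** Let $f_j:\mathbb R\to[0,1]$ be continuous and equal to $f$ outside $[\theta-1/j,\theta+1/j]$. The closure $\mathcal K$ of $\{L_\lambda h\in X:|h|\le1,\ \lambda\in\Lambda\}$ is compact and invariant.

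Take a Schauder projection of $\mathcal K$ with error at most $1/j$, whose nodes are trigonometric polynomials in $s$, and average it over $\mathbb T$. This gives a continuous equivariant map $\Pi_j$, with the same error, into a finite-dimensional invariant space $V\subset X$. Enlarge $V$ to contain all the components $v_{n,k}$ with $n,|k|\le N$, in their real form.

In (4.3), replace $L_\lambda(g-\mathbf 1_{B_a})$ by the continuous equivariant map
$$\Psi(v,\lambda)=\Pi_jL_\lambda\big(f_j(U+v)-\mathbf 1_{B_a}\big).$$
For large $j$ there is still no solution in the three sets. Otherwise a subsequence of solutions $v_j$ converges to some $v$, and $f_j(U+v_j)$ converges weak-$*$ to an element of $F(U+v)$. The limit solves (4.3), contradicting Step 2. Fix such a $j$.

**Step 4: counting.** For $r\ge\varepsilon$, the maps $(v-\Psi(v,\lambda),\|v\|-r)$ form an allowed homotopy on $O\cap(V\times\Lambda)$. They have no zeros for large $r$, so the degree at $r=\varepsilon$ is zero.

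By additivity and the homotopy in $\vartheta$, this degree is the sum over $i$ of the degrees of $(v-A^N_\lambda v,\|v\|-\varepsilon)$ over $D_i$. The restriction of $A^N_\lambda$ to $V_0$ does not depend on $\lambda$. For $1\le k\le N$,
$$\det{}_{\mathbb C}(1-A^N_\lambda)|_{V_k}=\prod_{n\le N}\big(1-\gamma_n(k\omega)e^{-ik\phi}\big)^{d_{n,k}},$$
and the determinant is $1$ for $k>N$. Lemma 4.4 gives the result. ∎

Now fix $\kappa$ and take $(\omega,\phi)\in(0,\infty)\times\mathbb T$ as parameters. There are finitely many Hopf points with $\omega$ above any positive bound. For a Hopf point $p$, let $\operatorname{ind}(p)=W(D)$, where $D$ is a small disc around $p$.

A factor $1-\gamma_n(k\omega)e^{-ik\phi}$ that vanishes at $p$ has the same local degree as
$$(\omega,\phi)\mapsto\big(-\log|\gamma_n(k\omega)|,\ k\phi-\arg\gamma_n(k\omega)\big).$$
This degree is $+1$ if $|\gamma_n|$ crosses $1$ downward at $k\omega$, $-1$ if it crosses upward, and $0$ otherwise. Two facts follow.

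First, **every index is positive when $\kappa=0$**, since then $|\gamma_n(\nu)|=|\mu_n|/\sqrt{1+\nu^2}$.

Second, each solution of $|\gamma_n(k\omega)|=1$ gives $k$ values of $\phi$. So if $\omega_*$ is not the frequency of a Hopf point, the crossings telescope to
$$\sum_{p:\ \omega(p)>\omega_*}\operatorname{ind}(p)=\sum_{k\ge1}\sum_nd_{n,k}\,\mathbf 1_{|\gamma_n(k\omega_*)|>1}.\tag{4.4}$$

Let $\mathcal S$ consist of the solutions $(u,\omega,\phi)$ of (4.1) with $u\ne U$, together with the pairs $(U,p)$ for Hopf points $p$. By Section 4.1, $\mathcal S$ is compact over compact intervals of $\omega$.

**Corollary 4.6.** *Let $K\subset\mathcal S$ be compact and relatively open, and contain no stationary solution other than $U$. Then $\sum_{(U,p)\in K}\operatorname{ind}(p)=0$.*

*Proof.* The set $K$ is invariant, since orbits are connected. It lies at positive distance from $\mathcal S\setminus K$. Apply Proposition 4.5 to a thin metric neighborhood of $K$, with small discs around its Hopf points. ∎

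## 5. Breathers and Sloshers Beyond the Hopf Curves

We use Whyburn's lemma [19]. If no connected subset of a compact metric space meets both of two disjoint closed sets, then the space splits into two disjoint compact sets, one containing each.

### 5.1. Onset and large delays

*Proof of Theorem 3.2.* The hypotheses give $\operatorname{ind}(p)\ne0$ at $p=(\omega,\omega\tau_*)$. By Corollary 4.6, $(U,p)$ is not isolated in $\mathcal S$. By Section 4.1, the nearby points are regular non-stationary solutions of (2.1), with delays given by (4.2). ∎

**Proposition 5.1.** *Assume (U), $\kappa=0$, $\mu_n<-1$ and $d_{n,1}>0$. The component $\mathcal C$ of $(U,\omega_n,\phi_n)$ in $\mathcal S$ lies in the strip $0<\phi<\pi$, and $\inf_{\mathcal C}\omega=0$.*

*Proof.* No Hopf point has $\phi\in\{0,\pi\}$, because $\mu_m/(1+ik\omega)\ne\pm1$. By Lemma 4.3 and (U), no other point of $\mathcal S$ does either. This gives the first assertion.

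Suppose that $0<\omega_*<\inf_{\mathcal C}\omega$. The set $\mathcal S\cap\{\omega\ge\omega_*\}$ is compact by Lemma 4.2. Whyburn's lemma separates $\mathcal C$ from the slice $\omega=\omega_*$, and gives a compact relatively open $K\subset\mathcal S$ containing $\mathcal C$. All indices are positive, which contradicts Corollary 4.6. ∎

*Proof of Theorem 3.3.* (ii) The function $(\phi+2\pi\ell)/\omega$ is continuous and unbounded on $\mathcal C$. It therefore takes every value $\tau>\tau_n+2\pi\ell/\omega_n$. If $\tau$ is not critical, the corresponding point is not of the form $(U,p)$. By (U), it is a non-stationary solution. It has the period $\tau/(\ell+\phi/2\pi)$, with $0<\phi<\pi$.

(i) Choose an interval $[\omega_*,\omega^*]\subset(0,\infty)$ that contains no frequency of a Hopf point, with $|\gamma_n(\omega_*)|>1$. The sum (4.4) is then positive. By Whyburn's lemma and Corollary 4.6, some continuum in the compact set $\mathcal S\cap\{\omega\ge\omega_*\}$ joins a point $(U,p)$ to the slice $\omega=\omega_*$.

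Let $\omega_*\le\omega'<\omega''\le\omega^*$. By Whyburn's lemma again, this continuum contains a continuum $\Sigma$ on which $\omega$ ranges exactly over $[\omega',\omega'']$. All points of $\Sigma$ are non-stationary solutions. Say that $\tau$ is *attained* if (4.2) holds somewhere on $\Sigma$.

Suppose that some $\tau'$ is not attained. Then $\phi-\omega\tau'$ has a continuous lift $\eta:\Sigma\to(0,2\pi)$. For $\tau>\tau'$, the range of $\omega(\tau-\tau')-\eta$ on $\Sigma$ is an interval of length at least $(\tau-\tau')(\omega''-\omega')-2\pi$. For large $\tau$ it contains a multiple of $2\pi$, so $\tau$ is attained. Thus all large delays are attained in every case.

Apply this to $q$ disjoint subintervals. For all large $\tau$ we obtain solutions with $q$ distinct periods, each at most $2\pi/\omega_*$. By Lemma 4.2, one orbit accounts for at most $2\pi/(\omega_*T_0)$ of these periods. Since $q$ is arbitrary, (i) follows. ∎

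### 5.2. Rotating sloshers

*Proof of Theorem 3.4.* We work in the rotating class of order $n$ and switch on both delays together. Take
$$\Lambda=[0,\omega_+]\times[0,1],\qquad(\omega,\beta)\mapsto\lambda=(\omega,\ \beta\omega\tau,\ \beta\kappa).$$
Choose $\omega_+>2\pi/T_0$ so large that $|\gamma_m(\nu)|<1$ for all $m$, all $\beta$ and all $\nu\ge\omega_+$.

Suppose that there is no rotating slosher of order $n$. Then $U$ is the only solution on each side of $\Lambda$:

- On $\omega=0$, each $u(\cdot,s)$ solves the stationary equation, for almost every $s$, and Lemma 3.1 applies.
- On $\omega=\omega_+$, Lemma 4.2 applies.
- On $\beta=0$, Lemma 4.3 and (U) apply.
- On $\beta=1$, this is our supposition together with (U).

On the first three sides, each factor $1-\gamma_m(k\omega)e^{-ik\phi}$ has positive real part, by $\mu_m\le0$ and the choice of $\omega_+$. On the last side it equals $\Delta_m(ik\omega)$, which is nonzero because $\tau$ is not critical. Proposition 4.5, with $O$ the product of a large ball and $\operatorname{int}\Lambda$, gives $W(\Lambda)=0$.

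Let $Z_m$ be the number of zeros of $\Delta_m$ in $\operatorname{Re}z>0$, counted with multiplicity. We have $\Delta_m(\bar z)=\overline{\Delta_m(z)}$, and $\Delta_m\to1$ at infinity in the closed half-plane. By the argument principle, $\arg\Delta_m(i\nu)$ increases by $\pi Z_m$ as $\nu$ goes from $+\infty$ to $0$. The factor indexed by $(m,k)$ therefore has winding number $Z_m/2$ on $\partial\Lambda$. Hence
$$W(\Lambda)=\sum_{k\ge1}\sum_m\frac{d_{m,k}Z_m}{2k}\ge\frac{d_{n,1}Z_n}2>0,$$
a contradiction. ∎

### 5.3. Slowly oscillating breathers

*Proof of Theorem 3.5.* We work in the radial class and put $\mu=-\mu_0>1$.

**Step 1: a scalar feedback relation.** At each time, a solution has the form $I+J*\rho$, where $\rho$ is radial, supported in $\overline B_R$, and $0\le\rho\le1$. Hence $|\partial_r(J*\rho)|\le r|B_R|\|\partial_1^2J\|_\infty$. By (H3), there is $\delta>0$ such that
$$\partial_ru\le-\delta r\qquad(0\le r\le R).\tag{5.1}$$
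The active set is therefore a ball $B_{b(t)}$, with $0\le b(t)<R$.

Put $\Phi(b)=\int_{B_b}J(a\mathbf e-x)\,dx$, which is strictly decreasing on $[0,R]$. Define
$$y(t)=u(a\mathbf e,t)-\theta,\qquad h(t)=\Phi(b(t))-\Phi(a).$$
Then
$$y'(t)+y(t)=h(t-\tau),\qquad\operatorname{sign}h(t)=-\operatorname{sign}y(t).\tag{5.2}$$
If $y\equiv0$, then $b\equiv a$ and $u=U$. By (5.2), a stationary solution has $y=0$, so (U) holds. Let $\mathcal C$ be the branch of Proposition 5.1 issued from $p_0=(\omega_0,\phi_0)$, and set $\tau=\phi/\omega$ on it.

By (5.1), $b$ depends continuously on $u$. So $y$, as an element of $C^1(\mathbb T)$ in the variable $s$, varies continuously on $\mathcal C$. Also $|b-a|\le2|y|/(\delta a)$, which gives
$$\|u(\cdot,t)-U\|_{C^1}\le C\int_0^\infty e^{-r}|y(t-\tau-r)|\,dr.$$
We have $\Phi'(a)=-\mu|U'(a)|$, and $y=u(a,t)-u(b,t)$ when $b>0$. The mean value theorem thus yields the following statement.

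$(*)$ Given $\eta>0$ and a bound on $\tau$, there are $\varepsilon,T_1>0$ with this property. If $|y|\le\varepsilon$ on $[t-T_1,t]$, then $h(t)=-q(t)y(t)$ with $|q(t)-\mu|\le\eta$.

**Step 2: the whole branch oscillates slowly.** Call a solution *slow* if $y$ has exactly two zeros per period $T=2\pi/\omega$, both simple, with consecutive zeros more than $\tau$ apart. This is an open condition on $\mathcal C$.

Suppose that solutions different from $U$ tend to a point $(U,p)\in\mathcal C$. By rescaling, $(*)$ and (5.2), a subsequence of the normalized functions $y$ converges in $C^1$ to a nonzero multiple of $\cos k(s-s_0)$. Here $k\,\omega(p)=\omega_0$, and $k=1$ exactly when $p=p_0$. Since $\phi_0<\pi$, all solutions other than $U$ near $(U,p_0)$ are slow. Slow solutions cannot accumulate at any other point $(U,p)$, because the limit would change sign at least four times.

Now let $u\ne U$ be a limit of slow solutions. It has zeros $z_1<z_2<z_1+T$, with both gaps at least $\tau$, such that $y\ge0$ on $[z_1,z_2]$ and $y\le0$ on $[z_2-T,z_1]$. By (5.2), $P=e^ty$ is nondecreasing on $[z_2-T+\tau,z_1+\tau]$ and nonincreasing on $[z_1+\tau,z_2+\tau]$.

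If $y$ vanished on an interval of length $\tau$, it would vanish at all later times, and hence identically. Therefore $P(z_1+\tau)>0>P(z_2+\tau)$. The zeros in the two intervals of monotonicity form compact intervals $N_1\ni z_1$ and $N_2\ni z_2$, with $y>0$ between them.

Let $z=\max N_1$. Since $y\le0$ on $[z-\tau,z]$, $P$ is nondecreasing on $[z,z+\tau]$. Thus $z'=\min N_2>z+\tau$. Then $y(z'-\tau)>0$, so $y'(z')<0$ and $N_2$ is a single simple zero. The same argument with the signs reversed treats $N_1$ and the other gap. So $u$ is slow.

The slow solutions in $\mathcal C$, together with $(U,p_0)$, thus form an open and closed subset of $\mathcal C$. They make up all of $\mathcal C$.

**Step 3: bounded delays give bounded periods.** Suppose that slow solutions $y_j$ have $\tau_j\to\tau_\infty<\infty$ and $T_j\to\infty$. After a translation, $0$ and $l_j\ge T_j/2$ are consecutive zeros. The function $e^t|y_j|$ decreases on $[\tau_j,l_j]$, so $|y_j(t)|\le Ce^{-t}$ there. We take $j$ large and drop it from the notation.

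*Case 1: $\mu\tau_\infty e^{\tau_\infty}>1$.* Choose $\eta$ with $(\mu-\eta)\tau_\infty e^{\tau_\infty}>1$, and let $t=l-\tau-1$. On $[t,t+\tau]$, $(*)$ and the monotonicity of $|P|$ give $|P|'\le-(\mu-\eta)e^\tau|P(t)|$. Hence
$$|P(t+\tau)|\le|P(t)|\,\big(1-(\mu-\eta)\tau e^\tau\big)<0,$$
which is impossible.

*Case 2: $\mu\tau_\infty e^{\tau_\infty}\le1$.* Then $\mu\tau_\infty<1$. Choose $\eta$ and $\varrho<1$ with $(\mu+\eta)\tau_j\le\varrho$ for all large $j$, and take $\varepsilon$ from $(*)$. By (5.2), between a zero $z$ and the next one,
$$|y(t)|\le\int_{z-\tau}^z|h|.\tag{5.3}$$
We have $|y|<\varepsilon$ on $[l/2,l]$. If $t>l$ were the first later time with $|y(t)|=\varepsilon$, then (5.3) and $(*)$ would give $\varepsilon\le\varrho\varepsilon$. So $|y|<\varepsilon$ at all later times, and by periodicity at all times. Then (5.3) gives $\|y\|_\infty\le\varrho\|y\|_\infty$, so $y\equiv0$. This is again impossible.

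Since $\inf_{\mathcal C}\omega=0$, Step 3 shows that $\tau$ is unbounded on the connected set $\mathcal C$. It takes every value above $\tau_0$, and by Step 2 it does so at a slow solution. ∎

## 6. Discussion

The Hopf curves of [5] mark where a pulse loses linear stability. Under the hypotheses above, they also bound regions in which the nonlinear field has periodic solutions. Rotating sloshers fill the region of non-radial instability under (H1) and (H2), apart from the critical delays. Slow breathers fill the region of radial instability under (H3) with constant delay. No normal form coefficient enters, so these conclusions hold whether the bifurcation is subcritical or supercritical.

Several questions remain open.

- We have not studied the stability of the periodic solutions, or the fronts also considered in [5].
- Without (H3), Theorem 3.3(ii) does not provide breathers for $\tau_0<\tau\le\tau_0+2\pi/\omega_0$, because we cannot exclude that the period diverges at a finite delay.
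- Far from onset, a solution of the reflection class may be even in $x$ with half the period. We guarantee spatial asymmetry there only for rotating sloshers, and hence only for $d\ge2$.
- For $\kappa>0$ we have proved regularity only near the pulse. We do not know whether large solutions can stay at threshold on a set of positive measure.

## References

1. J. C. Alexander and J. A. Yorke, Global bifurcations of periodic orbits, *Amer. J. Math.* 100 (1978).
2. S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, *Biol. Cybern.* 27 (1977).
3. S.-N. Chow and J. Mallet-Paret, The Fuller index and global Hopf bifurcation, *J. Differential Equations* 29 (1978).
4. G. Dylawerski, K. Gęba, J. Jodel and W. Marzantowicz, An $S^1$-equivariant degree and the Fuller index, *Ann. Polon. Math.* 52 (1991).
5. G. Faye and J. Touboul, Pulsatile localized dynamics in delayed neural-field equations in arbitrary dimension, *SIAM J. Appl. Math.* 74 (2014); arXiv:1402.0530.
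6. B. Fiedler, *Global Bifurcation of Periodic Solutions with Symmetry*, Lecture Notes in Math. 1309, Springer, 1988.
7. S. E. Folias, Nonlinear analysis of breathing pulses in a synaptically coupled neural network, *SIAM J. Appl. Dyn. Syst.* 10 (2011).
8. S. E. Folias and P. C. Bressloff, Breathing pulses in an excitatory neural network, *SIAM J. Appl. Dyn. Syst.* 3 (2004).
9. S. A. van Gils, S. G. Janssens, Yu. A. Kuznetsov and S. Visser, On local bifurcations in neural field models with transmission delays, *J. Math. Biol.* 66 (2013).
10. J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* 81 (1984).
11. T. Kaczynski and H. Xia, Hopf bifurcation for implicit neutral functional differential equations, *Canad. Math. Bull.* 36 (1993).
12. J. Mallet-Paret and R. D. Nussbaum, Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation, *Ann. Mat. Pura Appl.* 145 (1986).
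13. R. D. Nussbaum, A Hopf global bifurcation theorem for retarded functional differential equations, *Trans. Amer. Math. Soc.* 238 (1978).
14. O. E. Omel'chenko and C. R. Laing, Dynamic solutions of next generation neural field models with delays, arXiv:2604.22113.
15. N. Parks and Z. P. Kilpatrick, Stroboscopic motion reversals in delay-coupled neural fields, arXiv:2601.19125.
16. N. Parks and Z. P. Kilpatrick, Heterogeneous delays bias bump stability while preserving a continuous attractor, arXiv:2612.27747.
17. L. Spek, S. A. van Gils, Yu. A. Kuznetsov and M. Polner, Bifurcations of neural fields on the sphere, arXiv:2212.11785.
18. R. Veltz and O. Faugeras, A center manifold result for delayed neural fields equations, *SIAM J. Math. Anal.* 45 (2013).
19. G. T. Whyburn, *Topological Analysis*, Princeton University Press, 1958.
20. H. R. Wilson and J. D. Cowan, A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue, *Kybernetik* 13 (1973).
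21. J. Wu, Symmetric functional differential equations and neural networks with memory, *Trans. Amer. Math. Soc.* 350 (1998).
22. S. Yanchuk and P. Perlikowski, Delay and periodicity, *Phys. Rev. E* 79 (2009), 046221.
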